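# A Short Proof That Influence Computation Is #P-hard under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The influence spread of a seed set in a social network is the expected number of nodes that it eventually activates. Chen, Yuan, and Zhang proved in 2010 that computing it exactly in the linear threshold model is #P-hard, even for one seed. Their proof passes to live-edge graphs, expands the spread over simple paths, and interpolates. In this paper, we prove the same theorem without these three steps. Join a seed to all nodes of an $n$-node directed graph, and give every edge weight $1/M$ for an integer $M\ge n$. We show that $M^n$ times the spread is congruent modulo $M$ to the number of Hamiltonian paths in the graph. The reduction therefore consists of one evaluation of the spread and one remainder.**

***Keywords*—influence spread; linear threshold model; #P-hardness**

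## I. Introduction

The influence spread of a set of seed nodes measures how far, on average, a behavior adopted by those nodes travels through a social network. Kempe, Kleinberg, and Tardos [1] studied how to maximize it in the *independent cascade (IC) model* and the *linear threshold (LT) model*. Their greedy algorithm estimates the spread by simulation, and they asked whether it can be computed exactly and efficiently. For the LT model, Chen, Yuan, and Zhang [2, Theorem 1] showed that exact computation is #P-hard.

The proof in [2] has three steps. First, it invokes a result of [1] that replaces the threshold process by reachability in a random *live-edge graph*. Next, it expresses the spread as a polynomial in a common edge weight, whose coefficients count the simple paths of each length. Finally, it evaluates the spread at $n+1$ weights and solves a Vandermonde system for all the coefficients.

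We use a single comparison instead. A node is activated by those in-neighbors that become active *without it*. Likewise, a Hamiltonian path reaches its last node from an in-neighbor that ends a Hamiltonian path *without it*. Both statements are node-deletion recurrences. With weights $1/M$ and denominators cleared, the two recurrences differ only by a multiple of $M$, so their solutions agree modulo $M$.

We derive the recurrence for activation from the definition of the model (Section II) and then prove the theorem (Section III). The result covers a single seed, a single target node, and equal edge weights with polynomially bounded denominator. The only hardness result we assume is Valiant's theorem on the permanent.

### A. Related work

The closest work is [2]. The theorem is theirs, and so is the construction with one seed adjacent to all nodes and equal weights on all edges. Their interpolation argument is the simplest earlier proof we know, and it is reused in [3] for a related setting. Hardness in the IC model is due to Chen, Wang, and Wang [4].

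Venkatramanan and Kumar [5, Lemma 3.1] give a node-deletion recurrence for the probability of activation at a given step. Our Lemma 1 is their identity summed over all steps, and our proof of it uses their idea. They apply it to obtain formulas and algorithms for the spread. Goyal, Lu, and Lakshmanan [6] also build an algorithm on related path formulas.

The recurrence for Hamiltonian paths is the counting form of the dynamic program of Bellman [7] and Held and Karp [8]. Extracting a count from one large integer, or from several residues, is a standard device that appears in Valiant's work [9], [10]. Ascone, Montealegre, and Ríos-Wilson [11] recently combined congruences with Hamiltonian cycles to prove #P-hardness in a different model, bootstrap percolation. Our contribution is the observation that the two recurrences coincide modulo $M$. The resulting congruence could also be read off the polynomial in [2], but the comparison makes it unnecessary to derive that polynomial.

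## II. Linear threshold model and Hamiltonian paths

All graphs are directed and have no loops or parallel edges. An *influence graph* $G$ has a positive rational weight $w(u,v)$ on each edge, with $w(u,v)=0$ on non-edges and $\sum_u w(u,v)\le 1$ for every node $v$. Numbers are written in binary unless stated otherwise. As in [2], hardness refers to polynomial-time Turing reductions.

In the LT model [1], the nodes draw independent thresholds $\lambda_v$, uniform on $[0,1]$. Initially, the active nodes are those of a seed set $S$. At each step, every inactive node $v$ with

$$\sum_{u\text{ active}} w(u,v)\ \ge\ \lambda_v$$

becomes active and stays so. The cascade ends when a step changes nothing. With $S$ understood, let $ap_G(v)$ be the probability that $v$ is active at the end. The *influence spread* is the expected final number of active nodes,

$$\sigma_L(S)=\sum_v ap_G(v).$$

We write $G-v$ for $G$ with node $v$ deleted, and $G[X]$ for the subgraph induced on $X$. In both, the remaining edges keep their weights. The following is the only property of the model that we need.

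**Lemma 1** (cf. Lemma 3.1 of [5]): For every node $v\notin S$,

$$ap_G(v)=\sum_{u\ne v} w(u,v)\,ap_{G-v}(u). \tag{II.1}$$

*Proof.* Fix all thresholds except $\lambda_v$. Let $A$ be the final active set in $G-v$, and let $W=\sum_{u\in A}w(u,v)\le 1$. The cascades in $G$ and $G-v$ coincide as long as $v$ is inactive. So if $v$ is activated at some step, the nodes active before that step lie in $A$, and $\lambda_v\le W$. If $v$ is never activated, the final active set in $G$ is $A$, and $\lambda_v>W$. Thus $v$ is activated exactly when $\lambda_v\le W$, which has probability $W$. Averaging $W$ over the other thresholds gives (II.1). □

Let $\mathrm{ham}(H)$ be the number of *Hamiltonian paths* of a graph $H$, that is, directed paths that visit every node exactly once. The next fact is classical. For completeness we deduce it from Valiant's theorem [9] that computing the permanent of a 0/1 matrix, or equivalently counting the perfect matchings of a bipartite graph, is #P-hard.

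**Proposition 2:** Computing $\mathrm{ham}(H)$ is #P-hard.

*Proof.* Take a bipartite graph with sides $X$ and $Y$ of size $k$, and direct its edges from $X$ to $Y$. Add all edges from $Y$ to $X$, and a new source with an edge to every node of $X$. A Hamiltonian path starts at the source and then traverses the edges of a perfect matching in an arbitrary order. Hence there are exactly $k!$ Hamiltonian paths for each perfect matching. □

## III. Exact influence computation

In this section, we first prove the hardness theorem. We then treat its restricted versions, and show that Lemma 1 also gives the algorithm of [2] for acyclic graphs.

### A. #P-hardness from one evaluation

**Theorem 1** (Theorem 1 of [2]): Computing $\sigma_L(S)$ from an influence graph $G$ and a seed set $S$ is #P-hard, even when $|S|=1$ and all edges have the same weight.

*Proof.* Let $H=(V,E)$ be a graph with $n\ge1$ nodes, and let $M\ge n$ be an integer. Form $G$ by adding a node $s$ with an edge to every node of $V$, and give every edge weight $1/M$. All in-degrees are at most $n$, so $G$ is an influence graph. Let $S=\{s\}$.

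For $v\in U\subseteq V$, let $h(U,v)$ be the number of Hamiltonian paths of $H[U]$ that end at $v$, and let

$$a(U,v)=M^{|U|}\,ap_{G[U\cup\{s\}]}(v).$$

Both numbers equal 1 when $U=\{v\}$. When $|U|\ge2$,

$$h(U,v)=\sum_u h(U\setminus\{v\},u), \tag{III.1}$$

$$a(U,v)=M^{|U|-1}+\sum_u a(U\setminus\{v\},u), \tag{III.2}$$

where $u$ ranges over the in-neighbors of $v$ in $U$. The first equation sorts the paths by their next-to-last node. The second is Lemma 1 multiplied by $M^{|U|}$, with the term $M^{|U|-1}$ coming from the seed.

That term is divisible by $M$. By induction on $|U|$, each $a(U,v)$ is therefore an integer congruent to $h(U,v)$ modulo $M$. Consequently,

$$M^n\sigma_L(S)=M^n+\sum_{v\in V}a(V,v)\ \equiv\ \mathrm{ham}(H)\pmod M. \tag{III.3}$$

Take $M=n!+1$. Since $\mathrm{ham}(H)\le n!$, it equals the remainder of $M^n\sigma_L(S)$ on division by $M$. The numbers involved have $O(n^2\log n)$ bits, so the reduction takes polynomial time. The theorem follows from Proposition 2. □

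For example, let $H$ be a cycle on two nodes, so that $M=3$. Each of its nodes is activated with probability $\frac13(1+\frac13)=\frac49$. Hence $9\sigma_L(S)=17$, and $17\bmod 3=2=\mathrm{ham}(H)$.

The brevity of the proof does not depend on starting from Hamiltonian paths. The reduction in [2] starts from counting all simple paths, and the same argument handles that problem. Modulo $M-1$, the seed term in (III.2) becomes 1. This gives the recurrence for the number of simple paths of $H[U]$ ending at $v$, including the one-node path. So $M^n(\sigma_L(S)-1)$ is congruent modulo $M-1$ to the total number of simple paths in $H$. There are at most $n\cdot n!$ of them, and $M=n\cdot n!+2$ suffices.

### B. One target node and small denominators

It is noted in [2] that computing the influence on one node is also hard. In addition, interpolation can be carried out with polynomially bounded denominators, whereas we took $M=n!+1$. Congruence (III.3) gives both refinements if we allow several evaluations.

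**Corollary 3:** Computing $\sigma_L(S)$ and computing $ap_G(v)$ for a given node $v$ are both #P-hard, even when $|S|=1$ and all edges have weight $1/M$ for an integer $M$ given in unary.

*Proof.* Apply (III.3) with $M$ equal to each of the first $n$ primes larger than $n$. They are among the first $2n$ primes, and the $j$th prime is $O(j\log j)$ by Chebyshev's bound. Their product exceeds $n^n\ge\mathrm{ham}(H)$, so the Chinese remainder theorem recovers $\mathrm{ham}(H)$ in polynomial time. This proves the claim for $\sigma_L(S)$. The claim for one node follows from $\sigma_L(S)=\sum_v ap_G(v)$. □

### C. Acyclic graphs

The hardness comes from the deletion of $v$ on the right side of (II.1). In an acyclic graph the deletion has no effect, so the positive result of [2] also follows without live-edge graphs.

**Corollary 4** (Lemma 3 of [2]): If $G$ is acyclic, then $ap_G(v)=\sum_{u\neq v}w(u,v)\,ap_G(u)$ for every $v\notin S$.

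*Proof.* Let $X$ be the set of nodes other than $v$ that are not reachable from $v$. No edge enters $X$ from outside, so the cascade on $X$ is the same in $G$ and in $G-v$. By acyclicity, $X$ contains every in-neighbor $u$ of $v$. Thus $ap_{G-v}(u)=ap_G(u)$ for these nodes, and Lemma 1 gives the claim. □

Evaluating this formula in topological order computes the spread of an acyclic graph with a linear number of arithmetic operations.

## IV. Future work

Our reduction relies on a common denominator $M$ that can be chosen freely above the in-degrees. A frequent choice in experiments, including those of [2], is instead to give each edge entering $v$ the weight $1/d_v$, where $d_v$ is the in-degree of $v$. It would be interesting to find an equally short argument for those weights on networks in which every edge is present in both directions.
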